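# Sharp Bounds on the Worst-Case Price of Batching in Online Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Amin et al. [2020] showed that three standard online active learning algorithms pay only an additive $\tilde O(B)$ in their label complexity bounds when labels arrive in batches of size $B$. We determine how far this guarantee extends to arbitrary learners on an i.i.d. stream of length $T$. When $\log T\ll B\ll T$, the worst-case expected number of extra labels needed to preserve a learner's expected loss is $(1+o(1))\sqrt{2BT}$. The lower bound is an agnostic binary classification problem, built for the given $B$ and $T$, whose sequential learner has a time-decreasing labeling rate. It holds against every batch learner, even with unlimited unlabeled data. The matching upper bound emulates any sequential learner exactly, reading one extra stream point per extra label. For realizable binary classification with $8\le B\le cT/\log T$, where $c$ is an absolute constant, we give a class that needs $O(\sqrt{(T/B)\log T})$ labels sequentially and $\Omega(\sqrt{BT/\log T})$ labels in batches.

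## 1 Introduction

An online active learner watches a stream of unlabeled points and pays for the labels of a few. Its theory usually assumes that each label comes back at once, whereas labeling services tend to accept work in bulk. A learner must then commit to $B$ requests before it sees any of the answers.

Amin et al. [2020] studied the natural remedy, which is to freeze the learner's state while a batch fills. Under a *time-decreasing labeling rate* of the form $a+b/\sqrt t$ or $a+b/t$, they bounded the requests of the frozen learner by the order of the usual sequential bound plus $\tilde O(B)$. They also showed that freezing preserves the generalization bounds of IWAL, ORIWAL and DHM. Their only lower bound is the $\Omega(B)$ cost of the first batch.

Their label bound is generic, but their accuracy guarantees are proved one algorithm at a time. Can every learner with a time-decreasing labeling rate be batched at cost $\tilde O(B)$ without losing accuracy, perhaps by a better method than freezing? If not, what is the true cost?

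We show that the first answer is no. For $\log T\ll B\ll T$, the worst-case cost is $\sqrt{2BT}$, including the leading constant. This rests on the first two of the following results.

- **A lower bound (Theorem 1).** In this range there is an agnostic binary problem on which a sequential learner has labeling rate $b/\sqrt t$ and requests $o(\sqrt{BT})$ labels. Every batch learner that matches its expected loss requests $(1-o(1))\sqrt{2BT}$ labels in expectation on some instance.
- **A matching algorithm (Theorem 2).** On an i.i.d. stream, every sequential learner can be emulated exactly in batches. The expected number of extra labels, and of extra stream points, is at most $\sqrt{2BT}+6B$. No condition on the labeling rate is needed.
- **A realizable example (Theorem 3).** For $C\log T\le B\le cT/\log T$, with absolute constants $c$ and $C$, an overhead of $\Omega(\sqrt{BT/\log T})$ remains when the target belongs to the hypothesis set. Here freezing keeps the label bound, but turns an exact learner into one with at least half the loss of the all-zero predictor.

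For example, at $B=T^{1/3}$ a task that takes $\tilde O(T^{1/3})$ labels sequentially can take $\Omega(T^{2/3})$ labels in batches. This does not contradict the results for IWAL, ORIWAL and DHM. It shows that they cannot be extended to all learners.

The constant has a short explanation. After $r$ batches a learner owns $rB$ labeled examples. We show that this many random labeled examples can replace immediate feedback for about $rB$ further steps, and that in the worst case no choice of examples does better. Solving $B+2B+\dots+RB\approx T$ gives $RB\approx\sqrt{2BT}$.

Section 2 defines the model. Section 3 proves the lower bound and Section 4 gives the algorithm. Section 5 derives the price of batching and treats the realizable case. The lemmas are proved in the appendix.

**Related Work:** The closest work is Amin et al. [2020]. Earlier, Agarwal et al. [2013] proved an additive bound for importance weighted active learning with delayed updates. Yang and Carbonell [2013] studied the trade-off between labels and batches. In the pool-based setting, Gentile et al. [2024] gave an algorithm whose overhead is $B$ times a logarithm, and Black et al. [2026] found the trade-off between rounds and queries for box partitions, where logarithmically many rounds suffice. These results concern particular algorithms or classes. We know of no earlier determination of the worst case over all stream-based learners.

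Pointer chasing is the standard way to force many rounds [Nisan and Wigderson, 1993, Canonne and Gur, 2017]. The additional difficulty here is that the sequential learner must wait for each pointer to appear in the stream, so a sharp bound needs a chain that wastes almost no time. We build one from overlapping random regions, which act as an averaging sampler [Zuckerman, 1997], and from secret sharing by random linear codes [Shamir, 1979, Chen et al., 2007]. Our realizable class is layered like an example of Sabato and Hess [2016], who studied exact emulation of pool algorithms on streams. Its addresses depend on whole prefixes, as in tree codes [Schulman, 1996].

Serving a simulated learner from stored feedback is the idea behind the queue reductions for delayed bandits [Joulani et al., 2013, Mandel et al., 2015], which keep one queue per action. An active learner's query regions overlap and change, so we keep a single Poisson sample instead. The invariance we use is close to the soft local times of Popov and Teixeira [2015].

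## 2 Batch Active Learning Framework

Examples $z=(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and $L(h)$ is the expected loss of a predictor $h$. A *problem* is a known family $\mathcal P$ of such distributions, together with a bounded loss. Our lower bounds use binary labels, the zero-one loss, and the uniform marginal $\mu$ on a finite set.

Following Amin et al. [2020], a *sequential learner* $A$ with horizon $T$ has a state $\omega$ and two routines. On seeing $x$, it requests the label with probability $\texttt{Labeler}(\omega,x)$. It then draws its next state from $\texttt{Updater}(\omega,x,\bar y)$, where $\bar y=y$ if it made the request and $\bar y=\perp$ otherwise. After $T$ updates it returns a predictor. We write $Q$ for its number of requests.

We say that $A$ has *labeling rate* $p^+$ if, in every state that it can occupy after $t-1$ updates, it requests the label of a fresh point with probability at most $p^+(t)$. For decreasing $p^+$, this implies the time-decreasing labeling rate condition of Amin et al. [2020, Definition 1].

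A *batch learner* must also request each label when the point arrives, but the labels are delivered only when $B$ requests are pending. It may read the stream for any almost surely finite time and compute freely. When it stops, it receives any pending labels and returns an arbitrary predictor. We write $N$ for its number of requests. Frozen learners are a special case.

**Definition 1 (Price of Batching)** *$\Pi(B,T)$ is the infimum of the numbers $\Delta$ with the following property. For every problem $\mathcal P$ and every sequential learner $A$ with horizon $T$, there is a batch learner that, on every $\mathcal D\in\mathcal P$, has expected loss at most that of $A$ and satisfies $\mathbb E N\le\mathbb E Q+\Delta$.*

We prove the lower bounds in a stronger model. A *query algorithm* for an unknown function $f$ is a deterministic procedure that works in rounds. In each round it chooses at most $B$ points of $\mathcal X$ and receives their values under $f$. We write $\rho$ for its number of rounds, and add an empty round if necessary so that $\rho\ge1$.

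Suppose that the marginal is $\mu$ and $y=f(x)$, with $f$ in a finite family. Fixing the unlabeled stream and the coins of a batch learner turns it into a query algorithm with
$$\rho\le N/B+1. \tag{1}$$
We let this algorithm stop, with an arbitrary output, if the answers fit no member of the family. It is then defined for every labeling.

## 3 Label Complexity Lower Bound

Throughout this section, $\varepsilon$, $\kappa$ and the positive integers $B,T$ satisfy
$$0<\varepsilon\le\tfrac1{20},\qquad B\le\tfrac15\varepsilon^2T,\qquad 50\,\varepsilon^{-2}\log_2T\le\kappa\le\varepsilon^2B. \tag{2}$$
These conditions force $T>10^{10}$. The parameter $\kappa$ is roughly the number of labels that the sequential learner spends on each link of a chain.

### 3.1 The Construction

Set $\mathcal X=[n]$ and
$$n=T^5,\quad \eta=T^{-5},\quad \ell=\lceil16\log_2T\rceil,\quad K=\lceil(1+\varepsilon)\kappa\rceil+2\ell,\quad R=\Big\lfloor(1-5\varepsilon)\sqrt{2T/B}\Big\rfloor .$$
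For each *stage* $r\in[R]$, set
$$m_r=B(r+\varepsilon R),\qquad p_r=\kappa/m_r,\qquad T_r=\lceil(1+5\varepsilon)m_r\rceil .$$
Appendix A.1 checks that
$$3\ell\le\varepsilon^2\kappa,\qquad K+\ell\le(1+2\varepsilon)\kappa,\qquad \frac1T\le p_r\le\frac\varepsilon R,\qquad \sum_{r=1}^RT_r\le T. \tag{3}$$

A *design* assigns to each stage $r$ and each *key* $s\in\mathbb F_2^\ell$ a region $G_{r,s}\subseteq\mathcal X$ and a map $v_{r,s}:\mathcal X\to\mathbb F_2^K$. The design is known to all learners.

A *secret* is a sequence $w=(w_1,\dots,w_R)$ in $\mathbb F_2^K$. It determines keys as follows: $s_1=0$, and $s_{r+1}$ consists of the first $\ell$ coordinates of $w_r$. Put
$$E_r=G_{r,s_r}\setminus\bigcup_{i<r}G_{i,s_i},\qquad U_r=E_1\cup\dots\cup E_r .$$
Given also a *background* $\xi:\mathcal X\to\{0,1\}$, define
$$f(x)=\begin{cases}\langle v_{r,s_r}(x),w_r\rangle&\text{if }x\in E_r,\\ \xi(x)&\text{if }x\notin U_R.\end{cases}$$
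The problem $\mathcal P$ consists of the laws of $(x,f(x))$ with $x\sim\mu$, over all $w$ and $\xi$. Let $h_w$ be the labeling with secret $w$ and zero background.

The sequential learner $A$ spends $T_r$ steps on stage $r$. It computes $E_r$ from its estimates of $w_1,\dots,w_{r-1}$ and requests the first $K+\ell$ points that fall in this set. It then solves the resulting linear system for $w_r$, using the estimate $0$ if there is no unique solution. After stage $R$ it requests nothing more, and it returns $h_{\hat w}$ for its estimate $\hat w$.

### 3.2 Theoretical Analysis

The argument has three steps. We first choose a design in which no set of $m_r$ points reveals the next key, except for a tiny fraction of the possible regions at stage $r$. We then show that a query algorithm advances by at most one stage per round. Finally, we convert unfinished stages into loss.

**Step 1: Choosing the design.** Let $e_1,\dots,e_\ell$ be the first $\ell$ standard basis vectors of $\mathbb F_2^K$. A set $S\subseteq\mathcal X$ *exposes* $(r,s)$ if the list formed by $e_1,\dots,e_\ell$ and the vectors $v_{r,s}(x)$, $x\in S\cap G_{r,s}$, is linearly dependent. If $S$ does not expose $(r,s)$ and $w_r$ is uniform, then the bits $\langle v_{r,s}(x),w_r\rangle$ for $x\in S\cap G_{r,s}$ are independent and uniform, even given $s_{r+1}$.

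**Lemma 1** *There is a design with the following properties.*

*(a) For every $r$ and every $S$ with $|S|\le m_r$, the set $S$ exposes $(r,s)$ for at most an $\eta$ fraction of the keys $s$.*

*(b) For all $r$, $s$ and $w$, we have $\mu(G_{r,s})\le2p_r$ and $\mu(E_r)\ge p_r/2$.*

*(c) For uniform $w$ and any $\xi$, the learner $A$ recovers $w$ with probability at least $1-T^{-2}$.*

We fix such a design.

**Step 2: One stage per round.** Fix a query algorithm. Draw $w$, $\xi$ and a test point $x^*$ independently and uniformly. Let $f_j$ equal $f$ on $U_j$ and $\xi$ elsewhere, so that $f_R=f$. Write $\mathbb P_j$ and $\mathbb E_j$ for the experiment in which all labels come from $f_j$.

The *view* $V_j$ consists of all keys $s_1,\dots,s_{R+1}$, the point $x^*$, its label, and the answers received in the first $j$ rounds.

**Lemma 2** *For every $j\in[R]$, the laws of $V_j$ under $\mathbb P_R$ and $\mathbb P_j$ are within total variation distance $R^2\eta$.*

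Thus, during the first $j$ rounds, the stages after $j$ look like background.

**Step 3: From stages to loss.** Unqueried background labels cannot be predicted. Each unfinished stage therefore costs half the mass of its region.

**Lemma 3** *For uniform $w$ and $\xi$, the output $\hat h$ of every query algorithm satisfies*
$$\mathbb E L(\hat h)\ge\mathbb E L(h_w)+\frac{p_R}4\,(R-\mathbb E\rho)-2R^3\eta-\frac{B(R^2+\mathbb E\rho)}n .$$

We can now prove the main theorem.

**Theorem 1** *Assume (2). On the problem $\mathcal P$, the learner $A$ has horizon $T$ and labeling rate $3\kappa/\sqrt{Bt}$, and it requests at most $2\kappa\sqrt{T/B}$ labels. Suppose that a batch learner satisfies*
$$\mathbb E N\le(1-7\varepsilon)\sqrt{2BT}\qquad\text{for every }\mathcal D\in\mathcal P .$$
*Then, for some $\mathcal D\in\mathcal P$, its expected loss exceeds that of $A$ by at least $\varepsilon\kappa/(5B)$.*

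*Proof.* By (3), the stages fit in $T$ steps, and $Q\le R(K+\ell)\le2\kappa\sqrt{T/B}$. If step $t$ belongs to stage $r$, then $t\le rT_r\le2m_r^2/B$. Whatever its estimates are, $A$ requests only points of a single region $G_{r,s}$ at this step. By Lemma 1(b), it does so with probability at most $2\kappa/m_r\le3\kappa/\sqrt{Bt}$.

Now draw $w$ and $\xi$ uniformly, and average Lemma 3 over the batch learner's coins and unlabeled stream. Let $r_0=\sqrt{2T/B}$, so that $\varepsilon r_0\ge\sqrt{10}$. By (1), $\mathbb E\rho\le(1-7\varepsilon)r_0+1$. Hence
$$R-\mathbb E\rho\ge2\varepsilon r_0-2\ge\varepsilon R .$$
Since $R\le\sqrt T$, $BR^2\le2T$ and $B\,\mathbb E\rho\le2T$, the two error terms in Lemma 3 total at most $T^{-2}$. By Lemma 1(c), the average loss of $A$ is at most $\mathbb EL(h_w)+T^{-2}$. The average gap between the two learners is therefore at least
$$\frac{\varepsilon Rp_R}{4}-\frac2{T^2}=\frac{\varepsilon\kappa}{4(1+\varepsilon)B}-\frac2{T^2}\ge\frac{\varepsilon\kappa}{5B},$$
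where the last step uses $\varepsilon\kappa/B\ge1/T$. Some member of $\mathcal P$ has a gap at least as large as the average. □

The two ends of the range of $\kappa$ give different statements. For fixed $\varepsilon$, the smallest $\kappa$ makes batching multiply the label complexity by $\Omega(B/\log T)$. The largest $\kappa$ makes the gap in loss a constant, $\varepsilon^3/5$.

## 4 A Matching Algorithm

Algorithm 1 keeps a *stock* of labeled examples and mixes it with new stream points. It offers each point to a simulated copy of $A$, and acts as follows.

| | $A$ wants the label | $A$ does not want it |
|---|---|---|
| **Stock example** | update $A$ with $(x,y)$ | return it to the stock |
| **New point** | request its label and stock it | update $A$ with $(x,\perp)$ |

The simulated learner never waits for a label. The requests that are needed to complete a batch are used to enlarge the stock.

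**Algorithm 1** Batch emulation of a sequential learner $A$.

```
Inputs: A = (ω, Labeler, Updater), batch size B, horizon T.
Start with an empty stock and an empty first-in-first-out reserve.
for phase r = 1, 2, ... do
  # Complete the batch and enlarge the stock.
  Draw a_r ~ Poisson(B).
  while the reserve has fewer than a_r examples, or a request is pending do
    Read a stream point, request its label, append it to the reserve.
  Move the first a_r examples of the reserve to the stock.

  # Advance A. All labels in the stock are now known.
  Draw M_r ~ Poisson(rB).
  Empty the stock into a list, add M_r blanks, and shuffle uniformly.
  for each entry of the list do
    Let x be its point; if the entry is blank, read x from the stream.
    Draw q ~ Bernoulli(Labeler(ω, x)) and act according to the table.
    if A has been updated T times then return the output of A.
```

It is not obvious that $A$ sees the right distribution, since its own decisions determine which examples stay in the stock. Attach a fresh uniform seed $u$ to each entry, to supply the coin $q$ and the randomness of any update. Let $F_r$ be the list of pairs $(z,u)$ on which $A$ is updated in phase $r$, where $z$ includes the label even if it is hidden. Let $I_r$ be the stock at the end of phase $r$. For the analysis, let the algorithm run forever, with $A$ wanting no labels after its $T$th update.

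A *Poisson list* of mean $m$ has length distributed as $\mathrm{Poisson}(m)$ and, given its length, i.i.d. entries from a fixed law.

**Lemma 4** *For every $r$, the lists $F_1,\dots,F_r,I_r$ are independent. Each $F_i$ is a Poisson list of mean $iB$ with entries from $\mathcal D\otimes\mathrm{Unif}$, and $I_r$ is a Poisson list of mean $rB$ with entries from $\mathcal D$.*

The reason is that the origin of an entry, stock or stream, is a fair bit. Its destination is that bit added to $q$ modulo 2, which is again a fair bit independent of the example.

**Theorem 2** *Let $B\ge2$, and let $A$ be any sequential learner with horizon $T\ge1$. For every $\mathcal D$, the run of $A$ simulated by Algorithm 1 has exactly the law of a run of $A$ on $\mathcal D$. If the simulated run uses $Q$ labels, then Algorithm 1 requests $Q+\Delta$ labels and reads $T+\Delta$ stream points, for a random variable $\Delta$ with*
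$$\mathbb E\Delta\le\sqrt{2BT}+6B .$$

*Proof.* By Lemma 4, the concatenation of $F_1,F_2,\dots$ is an i.i.d. sequence from $\mathcal D\otimes\mathrm{Unif}$. The simulated learner processes this sequence and receives exactly the labels that it wants. This proves the first claim.

Let $\Delta$ be the number of points that have been read but not used in an update when the algorithm returns. The label of every point read has been requested, unless the point was used in an update with $\perp$. This gives both counts.

Let $\sigma$ be the phase of the $T$th update, and let $J_r$ be the size of the reserve after the transfer in phase $r$. Finishing phase $\sigma$ with $q=0$ only returns the remaining stock examples to the stock. Therefore
$$\Delta=|I_\sigma|+J_\sigma .$$

*The stock.* The event $\{\sigma=r\}$ is determined by $F_1,\dots,F_r$, so Lemma 4 gives $\mathbb E|I_\sigma|=B\,\mathbb E\sigma$. The sums $|F_1|+\dots+|F_r|$ have the joint law of a unit-rate Poisson process at the times $Br(r+1)/2$. Let $\Gamma$ be the $T$th arrival time of that process, which has mean and variance $T$. In this coupling $\sigma(\sigma-1)<2\Gamma/B\le\sigma(\sigma+1)$, and so $|\sigma-\sqrt{2\Gamma/B}|\le1$. Also $\mathbb E(\sqrt\Gamma-\sqrt T)^2\le\mathbb E(\Gamma-T)^2/T=1$. With $r_0=\sqrt{2T/B}$, the inequalities of Jensen and Minkowski give
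$$\mathbb E\sigma\le r_0+1,\qquad\mathbb E(\sigma-r_0)^2\le4 . \tag{4}$$

*The reserve.* We have $J_r\le(J_{r-1}-a_r)^++B-1$. By induction, $J_r\le W_r+B-1$, where
$$W_r=\max_{0\le i\le r}\ \sum_{j=i+1}^r(B-1-a_j).$$
For $\theta=2/B$,
$$\mathbb Ee^{\theta(B-1-a_j)}=\exp\big(\theta(B-1)+B(e^{-\theta}-1)\big)\le\exp(-\theta+B\theta^2/2)=1 .$$
Apply the maximal inequality for nonnegative supermartingales, taking the summands in reverse order. It gives $\mathbb P(W_r\ge x)\le e^{-2x/B}$, and hence $\mathbb EW_r^2\le B^2/2$. By Cauchy–Schwarz and (4),
$$(\mathbb EW_\sigma)^2\le\mathbb E\big[1+(\sigma-r_0)^2\big]\sum_{r\ge1}\frac{\mathbb EW_r^2}{1+(r-r_0)^2}\le5(1+\pi)\frac{B^2}2\le16B^2 .$$
Altogether, $\mathbb E\Delta\le B(r_0+1)+4B+B=\sqrt{2BT}+6B$. □

## 5 Applications

We first combine the two theorems. We then adapt the chain to the realizable setting and use it to examine freezing.

### 5.1 The price of batching

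**Corollary 1** *If $0<\varepsilon\le1/20$ and $50\,\varepsilon^{-4}\log_2T\le B\le\varepsilon^2T/5$, then*
$$(1-8\varepsilon)\sqrt{2BT}\le\Pi(B,T)\le\sqrt{2BT}+6B .$$
*In particular, $\Pi(B,T)=(1+o(1))\sqrt{2BT}$ whenever $B/\log T\to\infty$ and $B/T\to0$. The same holds if Definition 1 is restricted to binary classification and to learners with a time-decreasing labeling rate.*

*Proof.* The upper bound is Theorem 2. In Theorem 1, take $\kappa=50\varepsilon^{-2}\log_2T$. Then $Q\le2\varepsilon^2\sqrt{BT}\le\varepsilon\sqrt{2BT}$. A batch learner with overhead at most $(1-8\varepsilon)\sqrt{2BT}$ therefore meets the budget in that theorem, and has larger expected loss than $A$ on some distribution. □

### 5.2 The realizable case

The random background hides the chain in Section 3. If the background is zero, a batch learner can recognize later links by chance and try to follow the chain from many places at once. To prevent this, we make the address of each link depend on all earlier links.

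Let $B\ge8$ and $T\ge2$, and set
$$d=\lceil4\log_2T\rceil,\qquad k=\Big\lfloor\sqrt{T/(4Bd)}\Big\rfloor .$$
Assume that $k\ge60$. Let $\Sigma=\mathbb F_2^d\setminus\{0\}$ and $\mathcal X=[k]\times[B]\times\mathbb F_2^d$. The point $(r,j,v)$ lies in *layer* $r$ and *cell* $(r,j)$.

An *address map* $c$ sends each sequence over $\Sigma$ of length less than $k$ to an element of $[B]$. For $w\in\Sigma^k$, define
$$c_r(w)=c(w_1,\dots,w_{r-1}),\qquad h_w(r,j,v)=\mathbf 1[j=c_r(w)]\,\langle v,w_r\rangle,$$
and let $H=\{h_w:w\in\Sigma^k\}$. In each layer, the positive points of $h_w$ have mass exactly $1/(2kB)$. The all-zero predictor thus has loss $1/(2B)$.

**Lemma 5** *There is an address map such that, for a uniform target in $H$, the output of every query algorithm satisfies*
$$\mathbb EL(\hat h)\ge\frac{k-1-14\,\mathbb E\rho}{2kB}.$$

**Theorem 3** *Let $B\ge8$ and $k\ge60$. For the class $H$ given by Lemma 5, under the uniform marginal and with a target in $H$, the following hold.*

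*(a) A sequential learner with horizon $T$ and labeling rate $1/(kB)$ identifies every target with probability at least $1-1/T$. It satisfies $\mathbb EQ\le5kd=O(\sqrt{(T/B)\log T})$.*

*(b) Every batch learner with $\mathbb EN\le kB/60=\Theta(\sqrt{BT/\log T})$ on all targets has expected loss at least $1/(4B)$ on some target.*

*Proof.* Knowing $w_1,\dots,w_{r-1}$, the sequential learner requests labels in the cell $(r,c_r(w))$ and ignores all other feedback. Once the observed vectors $v$ span $\mathbb F_2^d$, it solves for $w_r$ and moves to the next layer. Each cell has mass $1/(kB)$, so
$$\mathbb EQ\le T/(kB)\le4(k+1)^2d/k\le5kd .$$
The learner needs $kd$ increases in rank. Until it finishes, each step provides one with conditional probability at least $1/(2kB)$. Since $T/(2kB)\ge2kd$, a Chernoff bound shows that it fails with probability at most $e^{-kd/4}\le1/T$.

For (b), inequality (1) gives $\mathbb E\rho\le k/60+1$. Hence $k-1-14\,\mathbb E\rho\ge k/2$, and we average Lemma 5 over the learner's coins and unlabeled stream. □

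**Corollary 2** *Suppose also that $B\ge300d$. The learner in Theorem 3(a) has a time-decreasing labeling rate, and its frozen version requests at most $5kd$ labels in expectation. On some target, the frozen version has expected loss at least half that of the all-zero predictor.*

*Proof.* Every state requests with probability at most $1/(kB)$, which is bounded by the decreasing function $1/(kB)+1/(2t)$. The frozen version therefore has $\mathbb EN\le T/(kB)\le5kd\le kB/60$, and Theorem 3(b) applies. □

## 6 Conclusion

A time-decreasing labeling rate controls how many labels a frozen learner requests, but it does not make accurate batching cheap. For $\log T\ll B\ll T$, preserving expected loss costs $(1+o(1))\sqrt{2BT}$ extra labels in the worst case, and one black-box algorithm attains this bound.

The hard problems are artificial and depend on $B$ and $T$. We have not determined the price for $B=O(\log T)$, and a factor of order $\sqrt{\log T}$ remains in the realizable binary case. Algorithm 1 also stores about $\sqrt{2BT}$ examples, and we do not know whether that much memory is necessary.

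## References

A. Agarwal, L. Bottou, M. Dudík, and J. Langford. Para-active learning. arXiv:1310.8243, 2013.

K. Amin, C. Cortes, G. DeSalvo, and A. Rostamizadeh. Understanding the effects of batching in online active learning. In *AISTATS*, 2020.

H. Black, A. Mazumdar, B. Saha, and G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.

C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. In *CCC*, 2017.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *EUROCRYPT*, 2007.

C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. *Journal of Machine Learning Research*, 25, 2024.

P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. In *AAAI*, 2015.

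N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17(10), 2015.

S. Sabato and T. Hess. Interactive algorithms: from pool to stream. In *COLT*, 2016.

L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

L. Yang and J. Carbonell. Buy-in-bulk active learning. In *NIPS*, 2013.

D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11(4), 1997.

## A Proofs for the Lower Bound

We use the standard Chernoff bounds. Let $X$ be binomial and $0<\gamma\le1$. If $\mathbb EX\le m$, then $\mathbb P(X\ge(1+\gamma)m)\le e^{-\gamma^2m/3}$. If $\mathbb EX\ge m$, then $\mathbb P(X\le(1-\gamma)m)\le e^{-\gamma^2m/2}$.

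### A.1 The inequalities (3)

First, $3\ell\le50\log_2T\le\varepsilon^2\kappa$. Hence $K+\ell\le(1+\varepsilon+\varepsilon^2)\kappa+1\le(1+2\varepsilon)\kappa$.

Next, $p_r\le\kappa/(\varepsilon BR)\le\varepsilon/R$. Since $BR\le\sqrt{2BT}\le T$, we also have $p_r\ge\kappa/((1+\varepsilon)BR)\ge1/T$.

Finally, (2) gives $R\ge2/\varepsilon$, and so
$$\sum_rT_r\le\frac{BR^2}2\Big(\frac2{BR}+(1+5\varepsilon)\Big(1+\frac1R+2\varepsilon\Big)\Big)\le(1+10\varepsilon)\frac{BR^2}2\le(1+10\varepsilon)(1-5\varepsilon)^2\,T\le T .$$

### A.2 Step 1: Proof of Lemma 1

Put each point in $G_{r,s}$ with probability $p_r$, and choose each $v_{r,s}(x)$ uniformly. All choices are independent.

*(a)* Fix $r$, $S$ and $s$. The size of $S\cap G_{r,s}$ is binomial with mean at most $\kappa$. It exceeds $K-2\ell$ with probability at most $e^{-\varepsilon^2\kappa/3}\le2^{-\ell}$. Appending $j\le K-2\ell$ uniform vectors to $e_1,\dots,e_\ell$ creates a dependency with probability at most $\sum_{i=0}^{j-1}2^{\ell+i-K}\le2^{-\ell}$. So $S$ exposes $(r,s)$ with probability at most $2^{1-\ell}\le\eta/2$.

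These events are independent over the $2^\ell$ keys. By Hoeffding's inequality, more than an $\eta$ fraction of them occur with probability at most $\exp(-2^\ell\eta^2/2)\le\exp(-T^6/2)$. There are at most $R\,2^{T^5}$ pairs $(r,S)$, so (a) fails with probability less than $1/4$.

*(b)* For fixed $w$, the size of $E_r$ is $\mathrm{Bin}(n,\pi_r)$, where
$$\pi_r=p_r\prod_{i<r}(1-p_i)\ge(1-\varepsilon)p_r .$$
The size of $G_{r,s}$ is $\mathrm{Bin}(n,p_r)$, and $np_r\ge T^4$. Each inequality in (b) therefore fails with probability at most $\exp(-T^4/10)$. Since $KR\le BR\le T$, there are at most $R2^\ell+R2^{KR}\le2T2^T$ such inequalities. So (b) fails with probability less than $1/4$.

*(c)* Call stage $r$ *good* if at least $K+\ell$ of its stream points lie in the true set $E_r$, and the vectors of the first $K+\ell$ of them span $\mathbb F_2^K$. If all stages are good, then by induction $A$ recovers $w$, whatever $\xi$ is.

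The stream repeats a point with probability at most $T^2/(2n)=T^{-3}/2$. Fix $w$ and a stream without repeats. Over the random design, the number of points of stage $r$ that lie in $E_r$ is $\mathrm{Bin}(T_r,\pi_r)$. Its mean is at least $(1+5\varepsilon)(1-\varepsilon)\kappa\ge\kappa$. Since $(1+5\varepsilon)(1-\varepsilon)^2\ge1+2\varepsilon$, this number is below $K+\ell$ with probability at most $e^{-\varepsilon^2\kappa/2}\le2^{-\ell}$. By a union bound over hyperplanes, $K+\ell$ independent uniform vectors fail to span with probability at most $2^{-\ell}$.

Averaged over the design, the secret and the stream, some stage fails to be good with probability at most $T^{-3}/2+2R2^{-\ell}\le T^{-3}$. By Markov's inequality, the design violates (c) with probability at most $1/T$.

The three failure probabilities sum to less than one. □

### A.3 Step 2: Proof of Lemma 2

For $1\le j<R$, let $\delta_j$ be the total variation distance between the laws of $V_j$ under $\mathbb P_j$ and $\mathbb P_{j+1}$. Let $S_j$ consist of $x^*$ and the points queried in the first $j$ rounds. Then $|S_j|\le jB+1\le m_{j+1}$. Let $\mathcal B_j$ be the event that $S_j$ exposes $(j+1,s_{j+1})$. The queries of round $j$ depend only on earlier answers, so $\mathcal B_j$ is determined by $V_{j-1}$.

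We first show that
$$\delta_j\le\mathbb P_j(\mathcal B_j). \tag{5}$$
Condition on $x^*$, on $w_1,\dots,w_j$, on the remaining keys, and on the values of $\xi$ outside $E_{j+1}$. Outside $E_{j+1}$, the functions $f_j$ and $f_{j+1}$ are now fixed and equal. A possible value of $V_j$ specifies a set $S$ and labels on $S$, and it occurs exactly when the labeling has those values on $S$.

Suppose that $S$ does not expose $(j+1,s_{j+1})$. Under $\mathbb P_j$, the labels on $S\cap E_{j+1}$ are independent and uniform because they come from $\xi$. Under $\mathbb P_{j+1}$, they are independent and uniform because $w_{j+1}$ is uniform given its first $\ell$ coordinates. Every such value of $V_j$ therefore has the same probability in both experiments. This proves (5).

The set $S_1$ is independent of $w$, so Lemma 1(a) gives $\delta_1\le\eta$. For $j\ge2$,
$$\mathbb P_j(\mathcal B_j)\le\mathbb P_{j-1}(\mathcal B_j)+\delta_{j-1}.$$
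Under $\mathbb P_{j-1}$, the set $S_j$ is a function of $x^*$, $\xi$ and $w_1,\dots,w_{j-1}$. It is independent of the uniform key $s_{j+1}$, which is part of $w_j$. Lemma 1(a) gives $\mathbb P_{j-1}(\mathcal B_j)\le\eta$. By induction, $\delta_j\le j\eta$.

Finally, $V_j$ is a function of $V_i$ for every $i\ge j$. The distance in the lemma is thus at most $\sum_{i=j}^{R-1}\delta_i\le R^2\eta$. □

### A.4 Step 3: Proof of Lemma 3

Let $\mathcal M$ be the event that $\hat h$ mislabels $x^*$. Fix $1\le j<R$. The events $\{\rho=j\}$ and $\{\rho=j\}\cap\mathcal M$, and the set $U_j$, are determined by $V_j$.

Under $\mathbb P_j$, given $w$ and the answers, the unqueried labels outside $U_j$ are fair bits. Hence
$$\mathbb P_j(\rho=j,\ \mathcal M)\ge\tfrac12\,\mathbb E_j\big[\mathbf 1[\rho=j]\,(1-\mu(U_j))\big]-RB/n .$$
Applying Lemma 2 to each side gives
$$\mathbb P_R(\rho=j,\ \mathcal M)\ge\tfrac12\,\mathbb E_R\big[\mathbf 1[\rho=j]\,(1-\mu(U_j))\big]-RB/n-2R^2\eta .$$
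The same argument about unqueried labels, applied directly under $\mathbb P_R$, gives
$$\mathbb P_R(\rho\ge R,\ \mathcal M)\ge\tfrac12\,\mathbb E_R\big[\mathbf 1[\rho\ge R]\,(1-\mu(U_R))\big]-B\,\mathbb E_R\rho/n .$$
Summing these bounds, with $\rho'=\min(\rho,R)$,
$$\mathbb EL(\hat h)\ge\tfrac12\,\mathbb E\big[1-\mu(U_{\rho'})\big]-2R^3\eta-B(R^2+\mathbb E\rho)/n .$$
On the other hand, $\mathbb EL(h_w)=\frac12\mathbb E[1-\mu(U_R)]$. By Lemma 1(b),
$$\mu(U_R)-\mu(U_{\rho'})\ge(R-\rho')p_R/2\ge(R-\rho)p_R/2 ,$$
which completes the proof. □

## B Proof of Lemma 4

Each stream point is assigned to the reserve or to a blank before it is seen. We may therefore generate the two kinds of points from two independent i.i.d. sequences. Phase $r$ uses the next $a_r$ terms of the first sequence, whenever they were read, and the next $M_r$ terms of the second. These form Poisson lists of means $B$ and $rB$. They are independent of each other and of $F_1,\dots,F_{r-1},I_{r-1}$.

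We argue by induction on $r$, with $I_0$ empty. Condition on $F_1,\dots,F_{r-1}$, which fixes the state of $A$. By the induction hypothesis, the enlarged stock is a Poisson list of mean $rB$. Mark each entry of the shuffled list with $c=1$ if it comes from the stock and $c=0$ otherwise. By Poisson superposition, this is a Poisson list of mean $2rB$ whose entries $(c,z,u)$ have law
$$\nu=\mathrm{Bernoulli}(1/2)\otimes\mathcal D\otimes\mathrm{Unif}.$$

Put $c'=c\oplus q$. By the table in Section 4, an entry goes to $F_r$ when $c'=0$ and to $I_r$ when $c'=1$. Condition further on the length of the list and on all entries before a given one. The state of $A$ is then fixed, so $q$ is a function of $(z,u)$ alone. Since $c$ is a fair bit independent of $(z,u)$, the triple $(c',z,u)$ again has law $\nu$.

The list of triples $(c',z,u)$ is therefore a Poisson list of mean $2rB$ with entries from $\nu$. By Poisson thinning, its sublists with $c'=0$ and $c'=1$ are independent Poisson lists of mean $rB$. Their joint law does not depend on $F_1,\dots,F_{r-1}$, which completes the induction. □

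## C Proofs for the Realizable Case

### C.1 Choosing the address map

A *record* describes partial knowledge of $w$. It consists of:

- a *frontier* $g\in\{0,\dots,k\}$ and a set $O\subseteq(g,k]$ of *open* layers;
- a value of $w_r$ for each $r\in[g]\cup O$;
- a set $C_r\subseteq[B]$ for each $r>g$, with $|C_r|=1$ if $r\in O$ and $|C_r|\ge B/2$ otherwise.

The record is *sparse* if $|O\cap(g,j]|<(j-g)/2$ for every $j\in(g,k]$. Its *consistent set* $\mathcal W$ consists of the secrets that have the recorded values and satisfy $c_r(w)\in C_r$ for all $r\ge g+2$.

**Lemma 6** *There is an address map such that, for every sparse record, every layer $r^*\ge g+2$ outside $O$, and every $j\in[B]$,*
$$|\{w\in\mathcal W:c_{r^*}(w)=j\}|\le\frac4B\,|\mathcal W| .$$

*Proof.* The claim is trivial for $j\notin C_{r^*}$. Choose the values of $c$ independently and uniformly. Fix a *system*, meaning a sparse record with $g<k$ in which at most one set $C_{r^*}$ as above has been replaced by a singleton.

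Let $Z_r$ count the prefixes of length $r$ that satisfy the constraints of the system on layers up to $r$. Sparsity gives $g+1\notin O$, so $Z_{g+1}=|\Sigma|$. For $r\ge g+2$, given the values of $c$ on sequences of length less than $r-1$,
$$Z_r\sim b_r\cdot\mathrm{Bin}\big(Z_{r-1},\,|C_r|/B\big),$$
where $b_r=1$ for $r\in O$ and $b_r=|\Sigma|$ otherwise.

Thus $\mathbb EZ_{r-1}$ is a product with one factor for each layer in $(g,r-1]$. An open layer contributes $1/B$. Any other layer contributes at least $|\Sigma|/2$, and the replacement costs at most one further factor $1/B$. If $o$ of these layers are open, then by sparsity at least $o+1$ are not. Since $|\Sigma|\ge2B$,
$$\mathbb EZ_{r-1}\ge\big(|\Sigma|/(2B)\big)^{o+1}\ge|\Sigma|/(2B).$$

Suppose that each earlier binomial was within a factor $1\pm1/(4k)$ of its conditional mean. Then $Z_{r-1}\ge\frac34\mathbb EZ_{r-1}$, so the next binomial has conditional mean at least $|\Sigma|/(3B^2)$. It misses the same tolerance with probability at most
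$$2\exp\big(-|\Sigma|/(144k^2B^2)\big)\le2e^{-T^2/10},$$
where we used $|\Sigma|\ge T^4-1$ and $kB\le T/4$.

There are at most $(k+1)2^{k(d+B)}\le(k+1)2^{T/2}$ systems, each with at most $k$ binomials. By a union bound, some address map satisfies
$$\tfrac34\,\mathbb EZ_k\le Z_k\le e^{1/4}\,\mathbb EZ_k$$
for all systems at once. Replacing $C_{r^*}$ by $\{j\}$ multiplies $\mathbb EZ_k$ by $1/|C_{r^*}|\le2/B$. Since $\frac43e^{1/4}<2$, the lemma follows. □

### C.2 Proof of Lemma 5

Fix the map of Lemma 6 and a query algorithm. We reveal extra information to the algorithm and keep it in a record. Initially $g=0$, $O=\emptyset$ and every $C_r=[B]$. To *open* layer $r$ means to reveal $c_r(w)$ and $w_r$, set $C_r=\{c_r(w)\}$, and add $r$ to $O$. Once the algorithm has chosen the queries of a round, we do the following.

1. For each query $(r,j,v)$ with $r>g$ and $r\notin O$, reveal whether $c_r(w)=j$. If so, open layer $r$. Otherwise delete $j$ from $C_r$.
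2. Open each layer $r>g$ outside $O$ that has $|C_r|<B/2$.
3. While some $j\in(g,k]$ has $|O\cap(g,j]|\ge(j-g)/2$, reveal $w_{g+1},\dots,w_j$, set $g=j$, and remove the layers up to $j$ from $O$.

The revealed facts determine all queried labels, and the record is sparse at the end of every round. Each question is determined by earlier answers, so the posterior of $w$ is uniform on the secrets that satisfy all revealed facts. Facts about the addresses $c_r(w)$ with $r\le g+1$ follow from the known prefix. The posterior is therefore uniform on $\mathcal W$.

Let $Y$ be the total number of layers ever opened. Condition on the history before a round. By Lemma 6, each query in an unopened layer $r\ge g+2$ hits the cell $(r,c_r(w))$ with probability at most $4/B$. Allowing also for layer $g+1$, step 1 opens at most $1+B\cdot4/B=5$ layers in conditional expectation. Whether a round takes place is determined by the preceding history, so step 1 opens at most $5\,\mathbb E\rho$ layers in expectation overall.

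Each opening in step 2 requires more than $B/2$ deletions in its layer, and there are at most $B\rho$ deletions in total. Hence $\mathbb EY\le7\,\mathbb E\rho$. At least half of the layers passed in each move of the frontier had been opened, so $g+|O|\le2Y$.

When the algorithm stops, at least $k-1-2Y$ layers $r\ge g+2$ lie outside $O$. By Lemma 6, each point in such a layer is positive with posterior probability at most $4/B\le1/2$. Any prediction at that point therefore errs with at least the posterior probability that it is positive. The positive points of a layer always have mass $1/(2kB)$, so each such layer contributes at least $1/(2kB)$ to the posterior expected loss. Taking expectations,
$$\mathbb EL(\hat h)\ge\frac{k-1-2\,\mathbb EY}{2kB}\ge\frac{k-1-14\,\mathbb E\rho}{2kB}.\qquad\square$$
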